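\documentclass[12pt,a4paper]{article}

\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{satz}{Theorem}[section]
\newtheorem{cor}[satz]{Corollary}
\newtheorem{lem}[satz]{Lemma}
\newtheorem{bem}[satz]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\ }

\begin{document}

\title{On Embeddings and Isomorphisms\\ of Mixed-Norm Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
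Let $L_{\bq}=L_{q_1}(\cdots(L_{q_l}))$ be a mixed-norm Lebesgue space on $[0,1]^l$, and let $X=\ell_{p_1}^{n_1}(\cdots(\ell_{p_k}^{n_k}))$. For finite $q_1,\ldots,q_l$ we determine the least distortion of an embedding of $X$ into $L_{\bq}$, and for $1<q_1<\infty$ the least constant with which the identity of $X$ factors through $L_{\bq}$. Both are given by explicit minimax formulas, up to a power of the logarithm of $\dim X$. With the same accuracy we find how well a mixed norm can be approximated by $\Ex\max_\alpha|a_\alpha X_\alpha|$, where the random variables $X_\alpha$ may be arbitrarily dependent. Finally, for any number of exponents in $[1,\infty]$, we classify the spaces $L_{\bq}$ up to isomorphism and decide which of them embed complementably into which.
\end{abstract}

\section{Introduction and Notation}

Fix $1<p<q<2$, and consider independent random variables $\eta_j$ and $\xi_i$, standard $p$-stable and standard $q$-stable respectively. Prochno and Riemer \cite{PR} obtained the following estimate.

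\begin{satz}\label{thm:PR}
Up to constants depending only on $p$ and $q$, every real matrix $(a_{ij})$ satisfies
$$\Ex\max_{i,j}|a_{ij}\xi_i\eta_j|\sim\Big(\sum_j\Big(\sum_i|a_{ij}|^q\Big)^{p/q}\Big)^{1/p}.$$
\end{satz}

The left-hand side is a norm in $L_1(\ell_\infty)$, so the theorem places one mixed-norm space inside another one with different exponents. We ask when this is possible in general, and what the best possible estimate is when it is not.

A \emph{word} is a finite sequence $\bq=(q_1,\ldots,q_l)$ in $[1,\infty]$. The space $L_{\bq}$ of Benedek and Panzone \cite{BP} consists of the real measurable functions on $[0,1]^l$ for which the following norm is finite: take the $L_{q_l}$-norm in the last variable, then the $L_{q_{l-1}}$-norm in the preceding one, and so on. For $\bp=(p_1,\ldots,p_k)$ and $\bn=(n_1,\ldots,n_k)$ we define $\ell_{\bp}^{\bn}$ in the same way, with counting measures, on
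$$\cA=[n_1]\times\cdots\times[n_k],\qquad [n]=\{1,\ldots,n\}.$$
For a finite-dimensional space $X$, the \emph{distortion} $c_Y(X)$ is the infimum of $\norm{T}\norm{T^{-1}}$ over all injective linear $T:X\to Y$. The \emph{factorization constant} $\gamma_Y(X)$ is the infimum of $\norm{S}\norm{T}$ over all $T:X\to Y$, $S:Y\to X$ with $ST=\mathrm{id}_X$.

Most of the earlier work concerns targets with a single exponent. Kwapie\'n and Sch\"utt \cite{KS} proved $c_{L_1}(\ell_r^n(\ell_p^n))\geq cn^{1/p-1/r}$ for $1\leq p<r\leq2$. Sufficient conditions for matrix spaces to embed into $L_1$ are given in \cite{PS,Sch,APP}. The order of $c_{L_q}(\ell_p^n)$ for $2<p<q$ comes from \cite{JMST,GPP,FJS}, and that of $c_{L_q}(\ell_1^{n_1}(\ell_\infty^{n_2}))$ for $2<q<\infty$ was found recently by Eskenazis and Gordin \cite{EG}. As for targets with two exponents, Raynaud \cite{Ra} studied their subspaces isomorphic to $\ell_r$. The spaces $\ell_p(\ell_q)$ were classified up to isomorphism by Cembranos and Mendoza \cite{CM}, and the spaces $L_p(L_q)$ by Ansorena and Bello \cite{AB}. (The latter work with Bochner spaces, which differ from ours if $q=\infty$.) We know of no such classification for longer words.

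Here both words and all dimensions are arbitrary. Theorem \ref{thm:main} computes $c_{L_{\bq}}(\ell_{\bp}^{\bn})$ for finite $q_j$, and $\gamma_{L_{\bq}}(\ell_{\bp}^{\bn})$ for $1<q_1<\infty$, up to logarithmic factors. In the special cases just quoted the known estimates have no such loss. The nearly optimal operators turn out to be built from one simple operation: write each index of an array as a tuple of smaller indices, and regroup these.

The probabilistic estimate behind this is proved in the second section. The third section contains the two formulas and their application to expected maxima. In the fourth section we determine all complemented embeddings between the spaces $L_{\bq}$, including the exponents $1$ and $\infty$ (Theorem \ref{thm:compl}). It follows that two of these spaces are isomorphic only if this is forced by two classical facts: equal neighbouring exponents can be merged, and a final exponent $2$ can be dropped after an exponent in $(1,\infty)$.

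We write $\bq'$ for the word of conjugate exponents, $(\bq,2)$ for $(q_1,\ldots,q_l,2)$, and
$$x_r=1/p_r,\qquad y_j=1/q_j,\qquad d=n_1\cdots n_k,\qquad \rho=\ln\ln(d+15)\geq1.$$
Constants $C$ depend only on $k$ and $\bq$ and may change from line to line. The notation $A\lesssim B$ means $A\leq e^{C\rho}B=(\ln(d+15))^CB$, and $A\approx B$ means $A\lesssim B\lesssim A$. Shannon entropy, with natural logarithms, is denoted by $H$. Initial segments of a tuple $\omega$ are denoted by $\omega_{\leq j}$ and $\omega_{<j}$.

\section{Estimates for $\Ex\norm{T1_\tau}^{q_1}$}

Let $\cB=\prod_{r=1}^k[0,\ln n_r]$. A \emph{splitting} is an array $m=(m_{jr})$ with
$$0=m_{0r}\leq m_{1r}\leq\cdots\leq m_{lr}=\ln n_r,\qquad r=1,\ldots,k.$$
For $t\in\cB$ put
\begin{equation}\label{eq:G}
\begin{split}
\varphi_j(m,t)&=\min_{0\leq i\leq k}\Big(\sum_{r\leq i}t_r+\sum_{r>i}m_{jr}\Big),\\
G(m,t)&=\sum_{j=1}^l\frac{\varphi_j(m,t)-\varphi_{j-1}(m,t)}{q_j}-\sum_{r=1}^k\frac{t_r}{p_r}.
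\end{split}
\end{equation}
With $s,t$ ranging over $\cB$ and $m$ over the splittings, define
\begin{equation}\label{eq:dk}
\begin{split}
\delta_{\bq}(\bp,\bn)&=\max_s\,\min_m\,\max_t\,\big(G(m,t)-G(m,s)\big),\\
\kappa_{\bq}(\bp,\bn)&=\min_m\,\max_{s,t}\,\big(G(m,t)-G(m,s)\big).
\end{split}
\end{equation}
The function $G$ is piecewise linear, positively homogeneous and $C$-Lipschitz in $(m,t)$. Since $\varphi_0=0$ and $\varphi_l=\sum_rt_r$, replacing $\bp,\bq$ by $\bp',\bq'$ replaces $G$ by $-G$.

A \emph{vertex of level $r$} of a set $\Lambda\subset\cA$ is an initial segment of length $r$ of an element of $\Lambda$. Its \emph{children} are the vertices of level $r+1$ that extend it. A nonempty set $\tau\subset\cA$ is a \emph{tree of type $t$} if, for every $r$, each vertex of level $r-1$ has exactly $e^{t_r}$ children. In this case $\norm{1_\tau}=e^{\langle x,t\rangle}$ in $\ell_{\bp}^{\bn}$. Every point of $\cB$ is within $\ln2$ of a type in each coordinate. Let $\cT_t$ be the set of trees of type $t$. A uniformly distributed element of $\cT_t$ is obtained by choosing the sets of children independently and uniformly, level by level.

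Let $\Omega=\Omega_1\times\cdots\times\Omega_l$ be the index set of $\ell_{\bq}^{\bM}$. A lattice homomorphism $T:\ell_{\bp}^{\bn}\to\ell_{\bq}^{\bM}$ is an operator of the form
$$(T_{f,\alpha}a)(\omega)=f(\omega)\,a(\alpha(\omega)),\qquad f:\Omega\to[0,\infty),\quad\alpha:\Omega\to\cA.$$
For $\tau$ uniform in $\cT_t$ we study
$$w_T(t)=\ln\big(\Ex\norm{T1_\tau}^{q_1}\big)^{1/q_1}-\langle x,t\rangle,$$
with the maximum over $\tau$ if $q_1=\infty$. Clearly $w_T(t)\leq\ln\norm{T}$.

The model operators are the following. Suppose that all $n_{jr}=\exp(m_{jr}-m_{j-1,r})$ are integers. Put $\Omega_j=\prod_r\mathbb{Z}_{n_{jr}}$, identify $[n_r]$ with $\prod_j\mathbb{Z}_{n_{jr}}$, and let $\alpha_r(\omega)=(\omega_{jr})_{j=1}^l$. Then $\alpha$ is a bijection, and we call $R_m=T_{1,\alpha}$ the \emph{regrouping} given by $m$.

\begin{satz}\label{thm:trees}
The following estimates hold independently of $\bM$.
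\begin{enumerate}[(i)]
\item Let $q_1,\ldots,q_{l-1}<\infty$, let $T\neq0$ be a lattice homomorphism and let $s$ be a type. There is a splitting $m$ such that, for all types $t$,
$$w_T(t)-w_T(s)\geq G(m,t)-G(m,s)-C\rho.$$
\item Let $\bq$ be arbitrary. If $f,g\geq0$ and $\sum_\omega f(\omega)g(\omega)\geq d$, then for every $\alpha$
$$\norm{T_{f,\alpha}:\ell_{\bp}^{\bn}\to\ell_{\bq}^{\bM}}\;\norm{T_{g,\alpha}:\ell_{\bp'}^{\bn}\to\ell_{\bq'}^{\bM}}\gtrsim\exp\kappa_{\bq}(\bp,\bn).$$
\item Let $q_1<\infty$. Every regrouping satisfies $|w_{R_m}(t)-G(m,t)|\leq C\rho$ for all types $t$.
\end{enumerate}
\end{satz}

Our plan is to write $w_T(t)$ as a maximum of entropies and to measure how much each variable $\omega_j$ reveals about the tree. Testing an embedding on random sets of coordinates goes back to \cite{JMST,KS}. The description of a lattice norm by an entropy functional is also known; compare Kalton's indicator functions \cite{Ka}. Expressions like $\varphi_j$ are familiar from Derrida's generalized random energy model \cite{De}.

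We start from the Gibbs variational principle. For $h\geq0$ on a finite set and $1\leq q\leq\infty$,
\begin{equation}\label{eq:gibbs}
\ln\norm{h}_q=\max_P\big(\Ex_P\ln h+H(P)/q\big),
\end{equation}
where $P$ runs through the probability measures. Fix $T=T_{f,\alpha}$ and a type $t$. A \emph{coupling} is a law $Q$ of a pair $(\tau,\omega)\in\cT_t\times\Omega$ such that $\alpha=\alpha(\omega)\in\tau$ almost surely. Its $\omega$-marginal is denoted by $P$; its $\tau$-marginal need not be uniform. Apply (\ref{eq:gibbs}) successively to the function $f(\omega)1_\tau(\alpha(\omega))$, regarding $(\tau,\omega_1)$ as the first variable. This gives $w_T(t)=\max_Q\Phi(Q)$, where
\begin{equation}\label{eq:Phi}
\Phi(Q)=\Ex\ln f+y_1\big(H(\tau,\omega_1)-\ln|\cT_t|\big)+\sum_{j=2}^ly_jH(\omega_j\mid\tau,\omega_{<j})-\langle x,t\rangle.
\end{equation}
Put $J_0=0$ and $J_j=\ln|\cT_t|-H(\tau\mid\omega_{\leq j})$ for $j\geq1$, so that $J_0\leq J_1\leq\cdots\leq J_l$. By the chain rule, $\Phi(Q)=\cF(P)-\cJ(Q)-\langle x,t\rangle$ with
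$$\cF(P)=\Ex\ln f+\sum_{j=1}^ly_jH(\omega_j\mid\omega_{<j}),\qquad\cJ(Q)=\sum_{j=1}^ly_j(J_j-J_{j-1}).$$
We will compare $J_j$ with
$$\psi_j=\max_{0\leq i\leq k}\sum_{r\leq i}(m_{jr}-t_r)=\sum_rm_{jr}-\varphi_j(m,t).$$
Here $0=\psi_0\leq\cdots\leq\psi_l=\ln d-\sum_rt_r$. Moreover, $G(m,t)=\sigma(m)-\Psi-\langle x,t\rangle$, where
$$\sigma(m)=\sum_{j,r}y_j(m_{jr}-m_{j-1,r}),\qquad\Psi=\sum_jy_j(\psi_j-\psi_{j-1}).$$
Consequently, for every splitting $m$,
\begin{equation}\label{eq:compare}
\Phi(Q)=\cF(P)-\sigma(m)+G(m,t)+\Psi-\cJ(Q).
\end{equation}

Write $\theta_{jr}=\ln n_r-m_{jr}$. Given $P$, let $\Lambda(\omega_{\leq j})$ be the support of the conditional law of $\alpha$ given $\omega_{\leq j}$. We say that $P$ is \emph{adapted} to $m$ if, for all $j,r\geq1$, every vertex of level $r-1$ of every set $\Lambda(\omega_{\leq j})$ has at most $e^{\theta_{jr}}$ children. Then all terms of the sum
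$$\Delta=\Delta(P,m)=\sum_{j=1}^l\sum_{r=1}^k\big(\theta_{jr}-H(\alpha_r\mid\alpha_{<r},\omega_{\leq j})\big)$$
are nonnegative, and hence
\begin{equation}\label{eq:lists}
\sum_{r\leq i}\theta_{jr}-\Delta\leq H(\alpha_{\leq i}\mid\omega_{\leq j})\leq\sum_{r\leq i}\theta_{jr}\qquad(j\geq1).
\end{equation}
Before proving the theorem we need three lemmas. The first one decomposes an arbitrary law into few adapted ones.

\begin{lem}\label{lem:regular}
For every law $P$ on $\Omega$ there is a partition of its support into at most $e^{C\rho}$ sets, indexed by splittings $m$, with the following property. If $\pi_m$ are their probabilities and $P_m$ the conditional laws, then $P_m$ is adapted to $m$ and $\sum_m\pi_m\Delta(P_m,m)\leq C\rho$.
\end{lem}

\begin{proof}
On the support of $P$ define
$$h_{jr}=-\ln P(\alpha_r\mid\alpha_{<r},\omega_{\leq j}),\qquad\Theta_{jr}=\min\{\ln n_r,\lceil h_{1r}\rceil,\ldots,\lceil h_{jr}\rceil\}.$$
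Since $\alpha$ is a function of $\omega$, we have $\ln n_r=\Theta_{0r}\geq\cdots\geq\Theta_{lr}=0$. Thus each value $\theta$ of the array $\Theta$ corresponds to a splitting $m$. There are at most $(2+\ln d)^{kl}$ values, and we partition according to them.

Fix $\theta,j,r$. If $\theta_{jr}=\ln n_r$, the bound on the number of children is trivial. Otherwise let $i\leq j$ be the first index with $\theta_{ir}=\theta_{jr}$. On $\{\Theta=\theta\}$ we have $P(\alpha_r\mid\alpha_{<r},\omega_{\leq i})\geq e^{-\theta_{jr}}$, which leaves at most $e^{\theta_{jr}}$ possibilities for $\alpha_r$ once $\alpha_{<r}$ and $\omega_{\leq j}$ are given. So $P_m$ is adapted. Finally,
$$\Ex\Theta_{jr}\leq1+H(\alpha_r\mid\alpha_{<r},\omega_{\leq j})\leq1+H(\Theta)+H(\alpha_r\mid\alpha_{<r},\omega_{\leq j},\Theta).$$
Sum over $j,r$ and use $H(\Theta)\leq C\rho$.
\end{proof}

The next lemma is the main step. It bounds each increment separately, which is needed because the weights $y_j$ are not monotone.

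\begin{lem}\label{lem:increment}
If the marginal $P$ of a coupling is adapted to $m$, then for $j=1,\ldots,l$
$$J_j-J_{j-1}\geq\psi_j-\psi_{j-1}-\Delta-\ln\big(2^{k+1}(1+J_{j-1})\big).$$
\end{lem}

\begin{proof}
Choose $i$ with $\psi_j=\sum_{r\leq i}(m_{jr}-t_r)$ and put $\beta=\alpha_{\leq i}$.

\step{Case 1: $j=1$.} The proportion of trees in $\cT_t$ having a given vertex of level $i$ is $\prod_{r\leq i}e^{t_r}/n_r$. Together with (\ref{eq:lists}) this gives
$$H(\tau\mid\omega_1)\leq H(\beta\mid\omega_1)+H(\tau\mid\beta)\leq\ln|\cT_t|+\sum_{r\leq i}(\theta_{1r}+t_r-\ln n_r),$$
that is, $J_1\geq\psi_1$.

\step{Case 2: $j\geq2$.} Put $\xi=\omega_{<j}$ and $\eta=\omega_{\leq j}$. We have
$$H(\tau\mid\eta)\leq H(\beta\mid\eta)+H(\tau\mid\beta,\xi)=H(\beta\mid\eta)+H(\tau\mid\xi)+H(\beta\mid\tau,\xi)-H(\beta\mid\xi).$$
By (\ref{eq:lists}) it follows that
\begin{equation}\label{eq:inc}
J_j-J_{j-1}\geq\sum_{r\leq i}(m_{jr}-m_{j-1,r})-\Delta-H(\beta\mid\tau,\xi).
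\end{equation}
Let $Z_r=Z_r(\tau,\xi)$ be the number of common vertices of level $r$ of $\tau$ and $\Lambda(\xi)$. Then $Z_0=1$. As $\beta$ is a common vertex, $H(\beta\mid\tau,\xi)\leq\ln\Ex_QZ_i$.

If $S$ is a uniform $b$-element subset of $[n]$ and $U\subset[n]$ is fixed, then
$$\Ex e^{|S\cap U|}=\sum_{V\subset U}(e-1)^{|V|}\,\mathbb{P}(V\subset S)\leq\big(1+(e-1)b/n\big)^{|U|}\leq e^{2b|U|/n}.$$
Put $u_r=\exp(t_r-m_{j-1,r})=e^{t_r}e^{\theta_{j-1,r}}/n_r$. Fix $\xi$, let $\tau$ be uniform, and condition on its first $r-1$ levels. Applying the last estimate at each of the $Z_{r-1}$ common vertices, we obtain
$$\frac1{|\cT_t|}\sum_{\tau\in\cT_t}\exp(Z_r-2u_rZ_{r-1})\leq1.$$
Now use (\ref{eq:gibbs}) with $q=1$ and the conditional law of $\tau$ given $\xi$ under $Q$, and average over $\xi$. The result is
$$\Ex_QZ_r\leq2u_r\Ex_QZ_{r-1}+J_{j-1}.$$
By iteration and the definition of $\psi_{j-1}$,
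\begin{align*}
\Ex_QZ_i&\leq(1+J_{j-1})\sum_{h=0}^i2^{i-h}\prod_{h<r\leq i}u_r\\
&\leq2^{k+1}(1+J_{j-1})\exp\Big(\psi_{j-1}+\sum_{r\leq i}(t_r-m_{j-1,r})\Big).
\end{align*}
Inserting this into (\ref{eq:inc}) finishes the proof.
\end{proof}

\begin{lem}\label{lem:twosided}
Let $P$ be adapted to $m$ and let $t$ be a type. Then
\begin{equation}\label{eq:lower}
w_T(t)\geq\cF(P)-\sigma(m)+G(m,t)-l^2\Delta-C\rho.
\end{equation}
Suppose in addition that $q_1,\ldots,q_{l-1}<\infty$, or that $q_1<\infty$ and $|\Omega|\leq d$. Then every coupling $Q$ with marginal $P$ satisfies
\begin{equation}\label{eq:upper}
\Phi(Q)\leq\cF(P)-\sigma(m)+G(m,t)+l\Delta+C\rho.
\end{equation}
\end{lem}

\begin{proof}
By (\ref{eq:compare}), we have to compare $\cJ(Q)$ with $\Psi$.

\step{Lower bound.} Choose $\omega$ according to $P$, and then $\tau$ uniformly among the trees in $\cT_t$ containing $\alpha(\omega)$. For this coupling $J_l=\ln d-\sum_rt_r=\psi_l$, and in particular $J_j\leq\ln d$ for all $j$. The $l$ numbers $(J_j-J_{j-1})-(\psi_j-\psi_{j-1})$ have sum zero, and by Lemma \ref{lem:increment} each is at least $-\Delta-C\rho$. So each is at most $l(\Delta+C\rho)$, and $\cJ(Q)\leq\Psi+l^2\Delta+C\rho$.

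\step{Upper bound.} Since $\Psi\leq\ln d$, we may assume $\cJ(Q)\leq\ln d$. Under the first hypothesis, $J_{l-1}\leq C\cJ(Q)$. Under the second, $J_l\leq J_1+H(\omega)\leq q_1\cJ(Q)+\ln d$. In both cases $J_{l-1}\leq C\ln d$, and Lemma \ref{lem:increment} gives $\cJ(Q)\geq\Psi-l\Delta-C\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trees}]
(i) Let $Q$ be a coupling for the type $s$ with $\Phi(Q)=w_T(s)$. Apply Lemma \ref{lem:regular} to its marginal, let $Q_m$ be the corresponding conditional couplings, and put $\Delta_m=\Delta(P_m,m)$. Conditioning on the partition lowers each entropy in (\ref{eq:Phi}) by at most $C\rho$. Using (\ref{eq:upper}) and $\sum\pi_m\Delta_m\leq C\rho$, we get
\begin{align*}
w_T(s)&\leq\sum_m\pi_m\Phi(Q_m)+C\rho\\
&\leq\sum_m\pi_m\big(\cF(P_m)-\sigma(m)+G(m,s)-l^2\Delta_m\big)+C\rho.
\end{align*}
Take $m$ for which the bracket is largest, and apply (\ref{eq:lower}) to $P_m$ and $t$.

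(ii) Apply Lemma \ref{lem:regular} to $P=fg/\sum fg$. Let $T=T_{f,\alpha}$, and mark the objects belonging to $g,\bp',\bq'$ by a prime. Then $G'=-G$, $\sigma+\sigma'=\ln d$, and
$$\cF(P_m)+\cF'(P_m)=\Ex_{P_m}\ln(fg)+H(P_m)=\ln\Big(\pi_m\sum fg\Big)\geq\ln d+\ln\pi_m.$$
The $\pi$-average of $-\ln\pi_m+2l^2\Delta(P_m,m)$ is at most $C\rho$. Choose $m$ for which this quantity is at most $C\rho$. Two applications of (\ref{eq:lower}) give, for all types $s,t$,
$$\ln\big(\norm{T}\norm{T'}\big)\geq w_T(t)+w_{T'}(s)\geq G(m,t)-G(m,s)-C\rho.$$
As $G$ is Lipschitz, the inequality between the outer terms extends to all $s,t\in\cB$.

(iii) For $R_m$, the uniform law $P$ is adapted to $m$, with $\Delta=0$ and $\cF(P)=\sigma(m)$. So (\ref{eq:lower}) is the lower estimate. A translation of the group $\Omega$ permutes each $\Omega_j$ and each $[n_r]$. It therefore acts on couplings and preserves $\Phi$. By (\ref{eq:Phi}), $\Phi$ is concave, because conditional entropy is concave in the joint law. Averaging a maximizer over all translations produces a maximizer with uniform marginal $P$. Since $|\Omega|=d$, (\ref{eq:upper}) gives the upper estimate.
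\end{proof}

\section{Optimal generation of mixed norms}

We now show that the quantities (\ref{eq:dk}) govern all embeddings and factorizations. Passing from lattice homomorphisms to arbitrary operators amounts to appending the exponent $2$ to the target.

\begin{satz}\label{thm:main}
Let $\bp\in[1,\infty]^k$, $\bq\in[1,\infty]^l$ and $\bn\in\mathbb{N}^k$.
\begin{enumerate}[(i)]
\item If $l\geq2$ and $q_1,\ldots,q_{l-1}<\infty$, then the infimum of the distortions of injective lattice homomorphisms $\ell_{\bp}^{\bn}\to\ell_{\bq}^{\bM}$, with $\bM$ arbitrary, is $\approx\exp\delta_{\bq}(\bp,\bn)$.
\item If all $q_j$ are finite, then
$$c_{L_{\bq}}(\ell_{\bp}^{\bn})\approx\exp\delta_{(\bq,2)}(\bp,\bn).$$
\item If $1<q_1<\infty$, then
$$\gamma_{L_{\bq}}(\ell_{\bp}^{\bn})\approx\exp\kappa_{(\bq,2)}(\bp,\bn).$$
The estimate $\gtrsim$ holds for every $\bq$.
\end{enumerate}
\end{satz}

If some $q_j$ is infinite, the distortion in (ii) is trivially $1$. The restriction in (iii) is needed, since $\kappa_{(1,2)}((2),n)=\kappa_{(\infty,2)}((2),n)=0$, while $\ell_2^n$ does not factor uniformly through $L_1$ or $L_\infty$.

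Two observations prepare the proof. The first one is standard for finite exponents.

\begin{bem}\label{obs:discrete}
For every word $\bq$ and every finite-dimensional $X$,
$$c_{L_{\bq}}(X)=\inf_{\bM}c_{\ell_{\bq}^{\bM}}(X),\qquad\gamma_{L_{\bq}}(X)=\inf_{\bM}\gamma_{\ell_{\bq}^{\bM}}(X).$$
\end{bem}

\begin{proof}
The functions that are constant on the boxes of a grid form an isometric copy of $\ell_{\bq}^{\bM}$ in $L_{\bq}$, and averaging over the boxes is a contractive projection. This gives both inequalities $\leq$.

Regard $L_{\bq}$ as a $1$-complemented subspace of $L_{\bq}([0,2]^l)$, extending functions by zero. By a small perturbation of the operators, the converse inequalities follow from this claim: any $f_1,\ldots,f_\nu\in L_{\bq}$ are arbitrarily close to the range of an isometric lattice homomorphism $V:\ell_{\bq}^{\bM}\to L_{\bq}([0,2]^l)$, for suitable $\bM$.

We use induction on $l$, the case $l=0$ being trivial. Approximating the functions $f_i/\sum_j|f_j|$ uniformly by simple functions, we may assume that the $f_i$ are nonnegative and disjoint. For $z\in[0,2]^{l-1}$ put $u_i(z)=\norm{f_i(z,\cdot)}_{q_l}$. Let $e_i(z,\cdot)=f_i(z,\cdot)/u_i(z)$ if $u_i(z)>0$, and otherwise let $e_i(z,\cdot)$ be the normalized indicator of $(1+\frac{i-1}\nu,1+\frac i\nu]$. For almost every $z$ these functions are disjoint and have norm one. By induction there is an isometric lattice homomorphism $V_0$ for $(q_1,\ldots,q_{l-1})$ whose range is close to all $u_i$. Then $V(a_1,\ldots,a_\nu)=\sum_i(V_0a_i)e_i$ is an isometric lattice homomorphism, and its range is equally close to $f_i=u_ie_i$.
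\end{proof}

\begin{bem}\label{obs:flat}
Let $N$ be a lattice seminorm on $\ell_{\bp}^{\bn}$ with $b_0\norm{1_\tau}\leq N(1_\tau)\leq b_1\norm{1_\tau}$ for all trees $\tau$. Then $b_0\norm{a}\lesssim N(a)\lesssim b_1\norm{a}$ for all $a$.
\end{bem}

\begin{proof}
Call a tree dyadic if all its numbers of children are powers of $2$. Every subset of $\cA$ is a union of at most $e^{C\rho}$ dyadic trees. Indeed, for $k=1$ two trees suffice. For the induction step, write each section with fixed first coordinate as a union of at most $e^{C\rho}$ dyadic trees, and number them. Collect the trees from different sections that have the same number and the same type. There are at most $e^{C\rho}$ collections. Each forms a tree in $\cA$, which is a union of two dyadic ones.

Let $\max|a|=1$, and decompose in this way the sets $\{|a|\geq2^{-i}\}$, $0\leq i\leq\lceil\log_2d\rceil$. We obtain at most $e^{C\rho}$ vectors $v=2^{-i}1_\tau\leq|a|$ with $|a|\leq2\sum v+d^{-1}1_{\cA}$. The set $\cA$ is a tree, and $\norm{d^{-1}1_{\cA}}\leq1\leq\max\norm{v}$. Hence $\norm{a}\approx\max\norm{v}$ and $b_0\max\norm{v}\leq N(a)\lesssim b_1\max\norm{v}$.
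\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Observation \ref{obs:discrete} we may use the spaces $\ell_{\bq}^{\bM}$ as targets throughout.

\step{Lower bounds.} Let $T$ be a lattice homomorphism with $\norm{a}\leq\norm{Ta}\leq D\norm{a}$. Then $0\leq w_T\leq\ln D$. Theorem \ref{thm:trees}(i) and the Lipschitz property of $G$ give $\ln D\geq\delta_{\bq}(\bp,\bn)-C\rho$, as required in (i).

For an arbitrary operator $T:\ell_{\bp}^{\bn}\to\ell_{\bq}^{\bM}$ we use the customary square function. On $\Omega\times\cA$ put $f(\omega,\beta)=|Te_\beta(\omega)|$ and $\alpha(\omega,\beta)=\beta$. With the exponents $(\bq,2)$,
$$\norm{T_{f,\alpha}a}=\Big\|\Big(\sum_\beta|a_\beta Te_\beta|^2\Big)^{1/2}\Big\|.$$
If all $q_j$ are finite, this is equivalent to $\Ex\norm{\sum_\beta\varepsilon_\beta a_\beta Te_\beta}$ with independent random signs $\varepsilon_\beta$, up to constants depending on $\bq$. This is Khintchine's inequality in a lattice of finite concavity \cite[Theorem 1.d.6]{LT}. So the distortion of $T_{f,\alpha}$ is at most $C$ times that of $T$, and the lower bound in (ii) follows from (i).

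Now let $\bq$ be arbitrary and $ST=\mathrm{id}$. Put $g(\omega,\beta)=|S^*e_\beta(\omega)|$, so that $\sum fg\geq\operatorname{tr}(ST)=d$. Krivine's theorem \cite[Theorem 1.f.14]{LT} states that every operator $U$ between Banach lattices satisfies
$$\Big\|\Big(\sum|Uv_i|^2\Big)^{1/2}\Big\|\leq K_G\norm{U}\,\Big\|\Big(\sum|v_i|^2\Big)^{1/2}\Big\|,$$
where $K_G$ is Grothendieck's constant. Taking $v_\beta=a_\beta e_\beta$ gives $\norm{T_{f,\alpha}}\leq K_G\norm{T}$ and $\norm{T_{g,\alpha}}\leq K_G\norm{S}$. The lower bound in (iii) follows from Theorem \ref{thm:trees}(ii) for the word $(\bq,2)$.

\step{Upper bounds in (i) and (ii).} Raising each $n_r$ to the next power of $2$ gives a space in which $\ell_{\bp}^{\bn}$ is $1$-complemented. It moves $\cB$ and the set of splittings by a bounded Hausdorff distance, and so changes $\delta$ and $\kappa$ by at most $C$. Thus we assume that all $n_r$ are powers of $2$. At a further cost $C$ we restrict $m$ to the set $\mathcal{M}$ of splittings with entries in $(\ln2)\mathbb{Z}$. Note that $|\mathcal{M}|\leq e^{C\rho}$.

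Let $\cG$ be the automorphism group of the rooted tree $\cA$. It acts transitively on each $\cT_t$. For $m\in\mathcal{M}$ define
$$N_m(a)=\Big(\frac1{|\cG|}\sum_{\pi\in\cG}\norm{R_m(a\circ\pi)}^{q_1}\Big)^{1/q_1},\qquad\lambda_m=\max_{t\in\cB}G(m,t).$$
Whenever $q_1<\infty$, Theorem \ref{thm:trees}(iii) and Observation \ref{obs:flat} show that
\begin{equation}\label{eq:Nm}
N_m(1_\tau)\approx e^{G(m,s)}\norm{1_\tau}\quad(\tau\in\cT_s),\qquad N_m(a)\lesssim e^{\lambda_m}\norm{a}.
\end{equation}
Put $N=(\sum_{m\in\mathcal{M}}e^{-q_1\lambda_m}N_m^{q_1})^{1/q_1}$. Then $N(a)=\norm{Ta}$ for a lattice homomorphism $T$ into some $\ell_{\bq}^{\bM}$: take $(m,\pi,\omega_1)$ as first variable and fill up with zeros. For $\tau\in\cT_s$,
$$e^{-\delta_{\bq}(\bp,\bn)}\lesssim\max_{m\in\mathcal{M}}e^{G(m,s)-\lambda_m}\approx\frac{N(1_\tau)}{\norm{1_\tau}}\lesssim1.$$
Observation \ref{obs:flat} completes the proof of (i). Statement (ii) follows, because Gaussian variables embed $L_2$ isometrically into $L_{q_l}$, and hence $L_{(\bq,2)}$ into $L_{\bq}$.

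\step{Upper bound in (iii).} We use the same construction for the word $(\bq,2)$. Fix $m\in\mathcal{M}$ and let $\alpha$ be the bijection defining $R_m$. Put
$$(Va)(\pi,\varepsilon,\omega_1,\ldots,\omega_l)=\sum_{\omega_{l+1}}\varepsilon_{\omega_{l+1}}\,a(\pi\alpha(\omega)),$$
where $(\pi,\varepsilon)$ is uniform in $\cG\times\{-1,1\}^{\Omega_{l+1}}$. We view $Va$ as an element of the space $Y$ of $\ell_{\bq}(\Omega_1\times\cdots\times\Omega_l)$-valued functions of $(\pi,\varepsilon)$ with the $L_{q_1}$-norm. This space is isometric to some $\ell_{\bq}^{\bM}$.

The maximum modulus of at most $d$ Rademacher sums of variance one has $L_{q_1}$-norm at most $C\sqrt{1+\ln d}$. Therefore, by (\ref{eq:Nm}),
$$\norm{Va}_Y\lesssim N_m(a)\lesssim\exp\big(\max_tG(m,t)\big)\norm{a}_{\ell_{\bp}^{\bn}}.$$
Since $q_1'<\infty$, the same argument with the conjugate exponents gives
$$\norm{Vb}_{Y^*}\lesssim\exp\big(-\min_sG(m,s)\big)\norm{b}_{\ell_{\bp'}^{\bn}}.$$
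Finally $\langle Va,Vb\rangle=\langle a,b\rangle$, so the adjoint of the second operator is a left inverse of the first. It remains to minimize over $m$.
\end{proof}

We return to expected maxima. For this problem, and for subspaces of $L_q$ with $q\leq2$, the minimax can be solved: one only has to find the nearest increasing word. For $1\leq q\leq v\leq\infty$ let
$$D_{q,v}=\min_{q\leq u_1\leq\cdots\leq u_k\leq v}\ \prod_{r=1}^kn_r^{|1/p_r-1/u_r|}.$$

\begin{cor}\label{cor:max}
For $1\leq q\leq2$ we have $c_{L_q}(\ell_{\bp}^{\bn})\approx D_{q,2}$. Moreover, let $D$ be the infimum of all $K$ for which there are integrable random variables $X_\beta$, $\beta\in\cA$, with any joint distribution, such that
$$\norm{a}_{\ell_{\bp}^{\bn}}\leq\Ex\max_{\beta\in\cA}|a_\beta X_\beta|\leq K\norm{a}_{\ell_{\bp}^{\bn}}\qquad\text{for all }a.$$
Then $D\approx D_{1,\infty}$.
\end{cor}

\begin{proof}
It suffices to consider simple random variables. The resulting expected maxima are exactly the seminorms $\norm{Ta}$ with $T$ a lattice homomorphism into some $\ell_1^{M_1}(\ell_\infty^{M_2})$. By Theorem \ref{thm:main} we therefore have to show that $\delta_{(q,v)}(\bp,\bn)=\ln D_{q,v}$.

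For every splitting $m$,
$$\varphi_1(m,t)-\varphi_1(m,s)\geq\min_{0\leq i\leq k}\sum_{r\leq i}(t_r-s_r),$$
with equality for all $t$ if $m_{1r}=s_r$ for all $r$. Let $\mathcal{Z}=\{z:1/q\geq z_1\geq\cdots\geq z_k\geq1/v\}$. Its extreme points are the vectors $(1/q,\ldots,1/q,1/v,\ldots,1/v)$. Hence, by the minimax theorem,
$$\delta_{(q,v)}(\bp,\bn)=\max_{s,t\in\cB}\min_{z\in\mathcal{Z}}\langle z-x,t-s\rangle=\min_{z\in\mathcal{Z}}\sum_r|z_r-x_r|\ln n_r.\qedhere$$
\end{proof}

\section{Classification of the spaces $L_{\bq}$}

A measure preserving identification of $[0,1]^2$ with $[0,1]$ shows that merging two equal neighbouring exponents does not change $L_{\bq}$ isometrically. A word without equal neighbours is called \emph{reduced}. Subsequences below need not be consecutive.

\begin{satz}\label{thm:compl}
Let $\bp\in[1,\infty]^k$ be reduced and let $\bq\in[1,\infty]^l$. Let $j_0$ be the last index with $1<q_{j_0}<\infty$, and $j_0=0$ if there is none. The following are equivalent.
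\begin{enumerate}[(a)]
\item $L_{\bp}$ is isomorphic to a complemented subspace of $L_{\bq}$.
\item $\sup_{\bn}\gamma_{L_{\bq}}(\ell_{\bp}^{\bn})<\infty$.
\item $\bp$ is a subsequence of $\bq$, or $j_0\geq1$ and $\bp$ is a subsequence of $(q_1,\ldots,q_{j_0},2)$.
\end{enumerate}
\end{satz}

We use two known facts. First, $L_u(L_2)$ is isomorphic to $L_u$ for $1<u<\infty$; see \cite[(2.10)]{AB}. Both spaces are separable, so the isomorphism can be applied pointwise in any further outer variables:
\begin{equation}\label{eq:absorb}
L_{(q_1,\ldots,q_j,2)}\simeq L_{(q_1,\ldots,q_j)}\qquad\text{if }1<q_j<\infty.
\end{equation}
Second, Casazza and Kalton \cite[Proposition 2.4, Corollary 2.5]{CK} proved that the property $\sup_h\gamma_Z(\ell_2^h)=\infty$ passes from a Banach space $Z$ to $\ell_1(Z)$ and to $c_0(Z)$. Starting from $Z=\R$ we obtain
\begin{equation}\label{eq:CK}
\sup_h\,\inf_{\bM}\,\gamma_{\ell_{\mathbf{u}}^{\bM}}(\ell_2^h)=\infty\qquad\text{for every word $\mathbf{u}$ with entries in }\{1,\infty\}.
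\end{equation}

If $\bn=(n,\ldots,n)$, homogeneity gives $\delta_{\bq}(\bp,\bn)=\delta_{\bq}(\bp)\ln n$ and $\kappa_{\bq}(\bp,\bn)=\kappa_{\bq}(\bp)\ln n$, with nonnegative numbers $\delta_{\bq}(\bp)$ and $\kappa_{\bq}(\bp)$ independent of $n$. Before proving the theorem, we examine what their vanishing means.

\begin{bem}\label{obs:zero}
\begin{enumerate}[(i)]
\item If $\bp$ is reduced and $\kappa_{\bq}(\bp)=0$, then $\bp$ is a subsequence of $\bq$.
\item If $\delta_{\bq}(\bp)=0$, there are nondecreasing maps $a,b:[k]\to[l]$ with $a\leq b$ such that $q_{a(i)}\leq p_i\leq q_{b(i)}$ for all $i$, and $p_{i-1}\leq p_i$ whenever $i\geq2$ and $a(i)<b(i-1)$.
\end{enumerate}
\end{bem}

\begin{proof}
Let $n=2$ and let $s$ be the centre of $\cB$. In case (i) there is $m$ such that $G(m,\cdot)$ is constant. In case (ii) there is $m$ such that $G(m,\cdot)$ is maximal at $s$.

Let $I_j$ be the set of minimizers of $A_j(i)=\sum_{r\leq i}s_r+\sum_{r>i}m_{jr}$. Then $I_0=\{0\}$ and $I_l=\{k\}$. Since $A_{j+1}(i)-A_j(i)$ is nonincreasing in $i$, both $\min I_j$ and $\max I_j$ are nondecreasing in $j$. Put
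$$a(i)=\min\{j:\max I_j\geq i\},\qquad b(i)=\min\{j:\min I_j\geq i\}.$$
The one-sided derivative of $\varphi_j(m,\cdot)$ at $s$ in a direction $v$ is $\min_{h\in I_j}\sum_{r\leq h}v_r$. For $v=e_i$ it equals $1_{\{j\geq b(i)\}}$, and for $v=-e_i$ it equals $-1_{\{j\geq a(i)\}}$. The corresponding derivatives of $G(m,\cdot)$ are $y_{b(i)}-x_i$ and $x_i-y_{a(i)}$.

In case (i) we get $p_i=q_{b(i)}$, and $b$ is strictly increasing because $\bp$ is reduced. In case (ii) we get $q_{a(i)}\leq p_i\leq q_{b(i)}$. Furthermore, the derivative of $\varphi_j$ in the direction $e_{i-1}-e_i$ vanishes unless $I_j=\{i-1\}$, which means $b(i-1)\leq j<a(i)$. So if $a(i)<b(i-1)$, the derivative of $G$ in this direction is $x_i-x_{i-1}$, and it must be nonpositive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compl}]
The functions that do not depend on certain variables are $1$-complemented in $L_{\bq}$, by integration in these variables. Together with (\ref{eq:absorb}) this shows that (c) implies (a). Also (a) implies (b), as $\ell_{\bp}^{\bn}$ is $1$-complemented in $L_{\bp}$.

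Assume (b), and let $K$ be larger than the supremum. Theorem \ref{thm:main}(iii) gives $\kappa_{(\bq,2)}(\bp)=0$, so $\bp$ is a subsequence of $(\bq,2)$. Suppose that it is not a subsequence of $\bq$. Then $\bp=(\bar{\bp},2)$, where $\bar{\bp}$ is a subsequence of $\bq$, and $j_0\geq1$ by (\ref{eq:CK}). We must show that $\bar{\bp}$ is a subsequence of $\bar{\bq}=(q_1,\ldots,q_{j_0})$.

This is clear if $k=1$, if $j_0=l$, or if $1<p_{k-1}<\infty$. In the remaining case we may assume $p_{k-1}=1$, since by Observation \ref{obs:discrete} condition (b) is invariant under conjugation of all exponents. We will construct operators as in Theorem \ref{thm:trees}(ii) for the words $\bar{\bp},\bar{\bq}$, with norms independent of the dimension.

\step{Step 1: The setting.} By (\ref{eq:CK}), choose $h$ such that $\ell_2^h$ does not factor with constant $8K$ through any space $\ell_{\mathbf{u}}^{\bM}$ with $\mathbf{u}=(1,q_{j_0+1},\ldots,q_l)$. Given $n$, let $F=\ell_{p_1}^n(\cdots(\ell_{p_{k-2}}^n))$, with index set $A=[n]^{k-2}$ and $F=\R$ if $k=2$. Put $R=5^h$, $N=2Rn|A|$ and $X=F(\ell_1^N(\ell_2^h))$.

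There are operators $T:X\to E(Z)$ and $S:E(Z)\to X$ with $ST=\mathrm{id}$, $\norm{T}\leq1$ and $\norm{S}\leq K$. Here $E$ is a finite mixed-norm space with exponents $\bar{\bq}$ and index set $\Omega$, and $Z$ is one with exponents $q_{j_0+1},\ldots,q_l$. Denote the components of $T$ and $S$ by $T_{\beta i}(\omega):\ell_2^h\to Z$ and $S_{\beta i}(\omega):Z\to\ell_2^h$, where $\beta\in A$, $i\in[N]$, $\omega\in\Omega$. Thus $\sum_\omega S_{\beta i}(\omega)T_{\beta i}(\omega)=\mathrm{id}$.

Since $\max\norm{z_i}\leq\Ex\norm{\sum\varepsilon_iz_i}$ in any normed space, all $v=(v_{\beta i})$ satisfy
\begin{equation}\label{eq:maximal}
\Big\|\max_{\beta,i}\norm{T_{\beta i}(\cdot)v_{\beta i}}\Big\|_E\leq\norm{v}_X,\qquad\Big\|\max_{\beta,i}\norm{S_{\beta i}(\cdot)^*v_{\beta i}}\Big\|_{E^*}\leq K\norm{v}_{X^*}.
\end{equation}
Let $f_{\beta i}(\omega)=\norm{T_{\beta i}(\omega)}$ and $g_{\beta i}(\omega)=\norm{S_{\beta i}(\omega)}$. Summing (\ref{eq:maximal}) over the $h$ coordinate directions gives, for scalars $a_{\beta i}$,
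\begin{equation}\label{eq:fg}
\Big\|\max_{\beta,i}|a_{\beta i}|f_{\beta i}\Big\|_E\leq h\norm{a}_{F(\ell_1^N)},\qquad\Big\|\max_{\beta,i}|a_{\beta i}|g_{\beta i}\Big\|_{E^*}\leq hK\norm{a}_{F^*(\ell_\infty^N)}.
\end{equation}

\step{Step 2: Few indices matter at each point.} Let $I_\beta(\omega)$ consist of $R$ indices $i$ with the largest values $g_{\beta i}(\omega)$, and let $\lambda_\beta(\omega)$ be the smallest of these values. Choose $v_1,\ldots,v_N$ independently and uniformly from a $\frac12$-net of the unit sphere of $\ell_2^h$ with at most $R$ points. Each event $\norm{S_{\beta i}(\omega)^*v_i}\geq g_{\beta i}(\omega)/2$ has probability at least $1/R$. So with probability at least $1/2$ it occurs for some $i\in I_\beta(\omega)$, and
$$\lambda_\beta(\omega)\leq4\,\Ex\max_i\norm{S_{\beta i}(\omega)^*v_i}.$$
Placed in the block $\beta$, the vectors $v_i$ form a unit vector of $X^*$. Thus $\norm{\lambda_\beta}_{E^*}\leq4K$ by (\ref{eq:maximal}).

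Fix $\beta,i$ and consider $U=\sum_{\omega:\,i\notin I_\beta(\omega)}S_{\beta i}(\omega)T_{\beta i}(\omega)$. The map $v\mapsto(\lambda_\beta(\omega)T_{\beta i}(\omega)v)_\omega$ into $\ell_1(\Omega;Z)$ has norm at most $4K$, and $\norm{S_{\beta i}(\omega)}\leq\lambda_\beta(\omega)$ for every $\omega$ occurring in $U$. Hence $U$ factors through $\ell_1(\Omega;Z)$ with constant $4K$. If $\norm{\mathrm{id}-U}\leq1/2$, the identity of $\ell_2^h$ would factor with constant $8K$, contrary to the choice of $h$. Therefore
\begin{equation}\label{eq:half}
\sum_{\omega:\,i\in I_\beta(\omega)}f_{\beta i}(\omega)g_{\beta i}(\omega)\geq\frac12\qquad\text{for all }\beta,i.
\end{equation}

\step{Step 3: Random selection.} Choose $n$-element sets $B_\beta\subset[N]$, $\beta\in A$, independently and uniformly. Call $(\beta,i,\omega)$ \emph{good} if $i\in I_\beta(\omega)\cap B_\beta$ and no other pair $(\beta',i')$ has this property for the same $\omega$. If $i\in I_\beta(\omega)$, then $(\beta,i,\omega)$ is good with probability at least
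$$\frac nN\Big(1-R|A|\frac nN\Big)=\frac n{2N}.$$
By (\ref{eq:half}) the sets $B_\beta$ can be chosen so that the sum of $f_{\beta i}(\omega)g_{\beta i}(\omega)$ over the good triples is at least $n|A|/4$.

For a good triple put $\alpha(\omega)=(\beta,i)$, $f(\omega)=f_{\beta i}(\omega)$ and $g(\omega)=4g_{\beta i}(\omega)$. At all other points put $f=g=0$. Identify each $B_\beta$ with $[n]$. Then $\sum fg\geq n|A|=\dim F(\ell_1^n)$, while (\ref{eq:fg}) gives $\norm{T_{f,\alpha}}\norm{T_{g,\alpha}}\leq4h^2K$. This bound does not depend on $n$, so Theorem \ref{thm:trees}(ii) yields $\kappa_{\bar{\bq}}(\bar{\bp})=0$. Observation \ref{obs:zero}(i) concludes the proof.
\end{proof}

The theorem also shows that the logarithmic factor in Theorem \ref{thm:main}(iii) cannot be replaced by a constant. For $\bp=(1,2)$ and $\bq=(3,1)$ the factorization constants are unbounded. On the other hand $\kappa_{(\bq,2)}(\bp,\bn)=0$, because $G(m,\cdot)=0$ for $m_{jr}=1_{\{j>r\}}\ln n_r$.

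The \emph{normal form} of a word is obtained by first merging equal neighbours, and then deleting the last entry if it equals $2$ and is preceded by an entry in $(1,\infty)$.

\begin{cor}\label{cor:iso}
For arbitrary words $\bp,\bq$ with entries in $[1,\infty]$, the spaces $L_{\bp}$ and $L_{\bq}$ are isomorphic if and only if $\bp$ and $\bq$ have the same normal form. This is already the case if each of the two spaces is isomorphic to a complemented subspace of the other.
\end{cor}

\begin{proof}
By (\ref{eq:absorb}), passing to the normal form preserves the isomorphism class. Let $\bp,\bq$ be in normal form, and let each space embed complementably into the other. Write $\hat{\bp},\hat{\bq}$ for the reduced forms of $(\bp,2),(\bq,2)$. By Theorem \ref{thm:compl}, each of $\hat{\bp},\hat{\bq}$ is a subsequence of the other, so they are equal.

If $\bp\neq\bq$, we may therefore assume $\bp=(\bq,2)$. As $\bp$ is in normal form, $q_l\in\{1,\infty\}$, and so $j_0<l$. Both words occurring in Theorem \ref{thm:compl}(c) are then shorter than $\bp$, a contradiction.
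\end{proof}

It remains to say when an embedding exists without any requirement of complementation. Let all $q_j$ be finite and put $q_{l+1}=2$. Define a function $\zeta$ on $[1,l+1]$ by $\zeta(j)=q_j$, letting $\zeta$ be affine on $[j,j+1]$ if $q_j\leq q_{j+1}$, and constant on $[j,j+1)$ otherwise. Thus $\zeta$ rises continuously and falls by jumps.

\begin{cor}\label{cor:embed}
Let all $q_j$ be finite. If there are $z_1\leq\cdots\leq z_k$ with $\zeta(z_i)=p_i$ for all $i$, then $L_{\bp}$ embeds isometrically into $L_{\bq}$. Otherwise $\delta=\delta_{(\bq,2)}(\bp)$ is positive and $c_{L_{\bq}}(\ell_{\bp}^{(n,\ldots,n)})\approx n^\delta$; in particular, $L_{\bp}$ is not isomorphic to a subspace of $L_{\bq}$.
\end{cor}

\begin{proof}
The first assertion follows from the classical series representation of stable laws, which is the mechanism behind Theorem \ref{thm:PR} as well. Let $1\leq u<v<w<\infty$ and let $Z$ be a separable Banach space. Let $\Gamma_i$ be the arrival times of a standard Poisson process, and let $U_i$ be independent uniform variables on $[0,1]$, independent of the $\Gamma_i$. For $f\in L_v(Z)$, the nonzero points $\Gamma_i^{-1/v}\norm{f(U_i)}$ form a Poisson process in which the expected number of points above $\lambda$ is $(\norm{f}/\lambda)^v$. The variable $\sum_i\Gamma_i^{-w/v}$ is $(v/w)$-stable and so has a moment of order $u/w$. Hence $f\mapsto(\Gamma_i^{-1/v}f(U_i))_i$ is a multiple of an isometry of $L_v(Z)$ into $L_u(\ell_w(Z))$.

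Consequently, inserting $v$ between neighbouring exponents $u,w$ produces a space that embeds isometrically into the original one. The same is true for repeating or deleting an exponent. If the $z_i$ exist, $\bp$ is obtained from $(\bq,2)$ by these operations, and $L_{(\bq,2)}$ embeds isometrically into $L_{\bq}$.

By Theorem \ref{thm:main}(ii), it remains to construct the $z_i$ when $\delta=0$. Take $a,b$ from Observation \ref{obs:zero}(ii), applied to $(\bq,2)$. Since $\zeta$ has no upward jumps, it takes every value in $[\zeta(z),\zeta(z')]$ on $[z,z']$ whenever $z\leq z'$ and $\zeta(z)\leq\zeta(z')$. We choose $z_i\leq b(i)$ inductively. If $i=1$ or $z_{i-1}\leq a(i)$, there is $z_i\in[a(i),b(i)]$ with $\zeta(z_i)=p_i$. Otherwise $a(i)<z_{i-1}\leq b(i-1)$. Then $\zeta(z_{i-1})=p_{i-1}\leq p_i\leq\zeta(b(i))$, and we find $z_i$ in $[z_{i-1},b(i)]$.
\end{proof}

\end{document}
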